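# FEASIBLE ARCS UNDER STRONG DIFFERENTIABILITY AT ONE POINT: A HILBERT-VALUED CONSTRAINT ON $\ell_1$ WITH NO RECTIFIABLE ARC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let an equality constraint between Banach spaces be strongly Fréchet differentiable at one feasible point, with surjective derivative. By Lyusternik's theorem, every vector in the kernel of the derivative is tangent to the feasible set. We ask whether it is tangent to a Lipschitz feasible arc.

The answer is negative even for constraints with values in Hilbert space. We construct such a mapping from $\ell_1$ to $\ell_2$, arbitrarily close to a linear surjection in the Lipschitz seminorm, none of whose level sets contains a non-constant rectifiable path.

The example is sharp: in all Banach spaces, tangent feasible arcs exist with any prescribed modulus of continuity $\mu$ such that $\mu(h)/h\to\infty$ as $h\to0$. For $\ell_2$-valued constraints on $L_p[0,1]$, $1\le p<\infty$, Lipschitz arcs always exist if and only if $p>1$.

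## INTRODUCTION

Rigby [1] obtains a multiplier rule for an equality constraint with infinite dimensional range, assuming strong Fréchet differentiability at the optimal point alone. The passage from continuous differentiability, assumed in [2], to this hypothesis is presented there as a small improvement. Its proof uses only sequences of feasible points, whereas the older method of variations, as in [3], uses feasible arcs.

We show that the weaker hypothesis admits feasible sets of a quite different kind. For a continuously differentiable constraint with surjective derivative, every tangent vector is the initial velocity of a Lipschitz feasible arc. Under the hypothesis of [1], every feasible path of finite length may be constant, although the cone of tangents is infinite dimensional.

If the range space lacks the Radon–Nikodým property, a nowhere differentiable Lipschitz curve easily obstructs one tangent direction. Our main result concerns Hilbert space and the spaces $\ell_p$, $1<p<\infty$, where no such curve exists, and it obstructs all directions on all level sets at once.

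## 1. FORMULATION OF THE BASIC PROBLEM

Let $X$ and $Y$ be real Banach spaces. We write $B(x,\delta)$ for a closed ball and $\operatorname{Lip}$ for the Lipschitz constant. A mapping $H:X\to Y$ is *strongly F-differentiable* at $x$ if there is a continuous linear mapping $DH(x)$ such that the Lipschitz constant of $H-DH(x)$ on $B(x,\delta)$ tends to zero with $\delta$. If $DH(x)$ is also onto, we call $x$ a *regular point*.

Let $x$ be regular and put
$$\Omega=\{z\in X;\ H(z)=H(x)\}.$$
The cone of tangents to $\Omega$ at $x$ equals $\ker DH(x)$ [1, Proposition 10].

A *path* is a continuous mapping of a compact interval. It is *rectifiable* if its length is finite, and then it has a Lipschitz parametrization. A *feasible arc with tangent* $k$ is a path $\gamma:[0,s_0]\to\Omega$, $s_0>0$, such that
$$\gamma(s)=x+sk+o(s)\qquad(s\to0).$$

**Basic Problem**

Is every $k\in\ker DH(x)$ the tangent of a Lipschitz feasible arc?

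We say that the pair $(X,Y)$ has the *arc property* if the answer is affirmative for every $H:X\to Y$ and every regular point of $H$.

## 2. BASIC THEORY

**2.1** This sub-section contains the tools for constructing arcs. We use the following form of the theorem of Lyusternik and Graves ([4], [5]; see [6, Chapter 5]). If $x$ is regular, there is $\kappa>0$ such that for every $z$ sufficiently near $x$ there is $\hat z\in\Omega$ with
$$\|\hat z-z\|\le\kappa\|H(z)-H(x)\|.\tag{1}$$

We say that $\Omega$ is *$\varepsilon$-flat* in a ball if, for all points $a,b$ of $\Omega$ in that ball and all $\tau\in[0,1]$, some point of $\Omega$ lies within $\varepsilon\tau\|b-a\|$ of $a+\tau(b-a)$.

**Proposition 1**

Let $x$ be regular, $A=DH(x)$ and $0<\varepsilon\le1$. There is $\delta>0$ such that $\Omega\cap B(x,\delta)$ is closed and the following holds for all $a,b\in\Omega\cap B(x,\delta)$, $\tau\in[0,1]$ and $z=a+\tau(b-a)$:

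(a) $\|A(b-a)\|\le\varepsilon\|b-a\|$;

(b) there is $\hat z\in\Omega$ with $\|\hat z-z\|\le\varepsilon\tau\|b-a\|$ and $\|\hat z-z\|\le2\kappa\|A(\hat z-z)\|$.

In particular, $\Omega$ is $\varepsilon$-flat in $B(x,\delta)$.

*Proof*

Put $c=\min(\varepsilon,\varepsilon/(2\kappa))$. Choose $\delta$ so that (1) is available on $B(x,\delta)$ and $H-A$ is $c$-Lipschitz on $B(x,3\delta)$. Closedness follows from continuity. Since $H(a)=H(b)$, we have $\|A(b-a)\|\le c\|b-a\|$, and hence $\|H(z)-H(a)\|\le2c\tau\|b-a\|$.

The point $\hat z$ given by (1) therefore satisfies the first inequality in (b) and lies in $B(x,3\delta)$. The second inequality follows from
$$\|\hat z-z\|\le\kappa\|H(\hat z)-H(z)\|\le\kappa\|A(\hat z-z)\|+\tfrac12\|\hat z-z\|.\qquad\square$$

**Proposition 2**

Let $a\ne b$ be points of $\Omega$ and $U=B(b,\|a-b\|)$. Suppose that $\Omega\cap U$ is closed and that $\Omega$ is $\varepsilon$-flat in $U$, where $\varepsilon\le1/3$. Let $\rho$ be a positive continuous function on $\Omega\cap U$. Then there are points $a=z_0,\dots,z_n=b$ in $\Omega\cap U$ such that
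$$\|z_{i+1}-z_i\|\le\max(\rho(z_i),\rho(z_{i+1})),\qquad\sum_i\|z_{i+1}-z_i\|\le(1+3\varepsilon)\|a-b\|.$$

*Proof*

If $\|z_i-b\|\le\rho(b)$, put $z_{i+1}=b$ and stop. Otherwise move from $z_i$ towards $b$ by the distance $h_i=\min(\rho(z_i)/2,\|z_i-b\|)$, and take $z_{i+1}\in\Omega$ within $\varepsilon h_i$ of the point reached. Then
$$\|z_{i+1}-z_i\|\le(1+\varepsilon)h_i,\qquad\|z_{i+1}-b\|\le\|z_i-b\|-(1-\varepsilon)h_i.$$
Since $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$, the required estimates follow.

If the process never stopped, we would have $\sum h_i<\infty$, so $z_i$ would converge in $\Omega\cap U$. Both $\rho(z_i)$ and $\|z_i-b\|$ would then be bounded away from zero, which contradicts $h_i\to0$. $\square$

**2.2** We turn to the tools for the counterexample. Throughout 2.2 and 2.3 we fix
$$1<p<\infty,\qquad 1/p+1/q=1,\qquad r=\max(p,q).$$
Let $Z=\mathbb R\times\ell_1$, with points $z=(t,\xi)$ and norm $|t|+\|\xi\|$.

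Lipschitz paths in $Z$ and in $\ell_p$ are differentiable almost everywhere and are the integrals of their derivatives [7, Chapter 5]. Once a Lipschitz path $z(s)$ is given, mappings on $Z$ are evaluated along it, and a prime denotes differentiation with respect to $s$.

**Proposition 3**

Let $g:\mathbb R\to\mathbb R$ be continuous, periodic and not identically zero. Let $\delta>0$ and $\omega_n\to\infty$, and let $f_n$ be linear functionals on $\ell_1$, of norm at most one, which tend to zero pointwise. Put
$$\theta_n(t,\xi)=\omega_n(f_n(\xi)+\delta t).$$
Then, along any Lipschitz path in $Z$, the set of parameters at which $t'\ne0$ and $g(\theta_n)\to0$ has measure zero.

*Proof*

Otherwise this set has a subset $E$ of positive measure on which $t'$ has a fixed sign. Let $m>0$ be the mean value of $|g|$, and let $J$ be a periodic primitive of $|g|-m$.

The functions $J(\theta_n)/\omega_n$ of $s$ have a common Lipschitz constant and tend to zero uniformly. Their derivatives thus tend to zero in the weak\* topology of $L_\infty$, so
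$$\int_E(|g(\theta_n)|-m)(f_n(\xi')+\delta t')\,ds\to0.$$
By dominated convergence the same integrals tend to $-m\delta\int_Et'\,ds\ne0$. $\square$

Divide the coordinates of $\ell_p$ into one coordinate, labelled $0$, and infinite blocks labelled $\nu=(n,\pm)$, $n\ge1$. For $u\in\ell_p$ let $u(0)$ be the distinguished coordinate and $P_\nu u$ the part of $u$ in block $\nu$. Put
$$m_n(u)=\|P_{n,+}u\|^p+\|P_{n,-}u\|^p,\qquad
\sigma_n(u)=\frac{\|P_{n,+}u\|^p-\|P_{n,-}u\|^p}{m_n(u)},$$
with $\sigma_n(u)=0$ when $m_n(u)=0$.

**Proposition 4**

Suppose that $w_\nu\ge0$, $\sum_\nu w_\nu\le1$, and $w_{n,+}w_{n,-}=0$ for every $n$. Then for all $u\in\ell_p$
$$|u(0)|\,\Big|1-\sum_n(w_{n,+}-w_{n,-})\sigma_n(u)\Big|+2r\sum_\nu w_\nu^{1/q}\|P_\nu u\|\le2r\|u\|.\tag{2}$$

*Proof*

Put
$$\beta_{n,\pm}=\tfrac12(1\pm\sigma_n(u)),\qquad W=\sum_\nu w_\nu,\qquad S=\sum_\nu w_\nu\beta_\nu,\qquad a=(1-S)/r.$$
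Then $0\le S\le W\le1$, and
$$1-\sum_n(w_{n,+}-w_{n,-})\sigma_n(u)=1+W-2S\in[0,2ra].$$

For $0\le\beta\le1$, concavity gives $\beta^{q/p}\le\beta^{q/r}\le1-q/r+(q/r)\beta$. Hence
$$\sum_\nu w_\nu\beta_\nu^{q/p}\le1-qa\le1-a.$$

We have $\|P_{n,\pm}u\|^p=\beta_{n,\pm}m_n(u)$, and for each $n$ at most one of the two weights is non-zero. By Hölder's inequality, applied twice, the left side of (2) is at most
$$2r\Big[a|u(0)|+(1-a)^{1/q}\Big(\sum_nm_n(u)\Big)^{1/p}\Big]\le2r(a^q+1-a)^{1/q}\|u\|\le2r\|u\|.\qquad\square$$

**2.3** We call an operator $T:\ell_1\to\ell_p$ *admissible* if
$$T\xi=\sum_\alpha\xi_\alpha u_\alpha,$$
where every $u_\alpha$ has finite support and norm at most one.

The next proposition is the centre of the argument. It superposes $N$ layers of oscillation, and the resulting Lipschitz constant is of order $N^{1/p}$. Each layer contributes $1/2$ to the term $N/2$ in (5), while the constant $2r$ in (4) does not grow.

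**Proposition 5**

Let $T$ be admissible, $N\ge0$ an integer and $\eta>0$. There exist

(a) Lipschitz mappings $R:Z\to\ell_p$ and $\varphi,\psi:Z\to\mathbb R$, each bounded in norm by $\eta$;

(b) mappings $v:Z\to\ell_p$ and $\lambda:Z\to\ell_q$, with $\|v\|^p\le N$ and $\|\lambda\|^q\le N$ everywhere;

such that, almost everywhere along every Lipschitz path in $Z$,
$$\|R'-vt'\|\le\eta\|z'\|,\tag{3}$$
$$|\varphi'-\langle\lambda,T\xi'\rangle|\le2r\sum_\alpha\|u_\alpha\|\,|\xi_\alpha'|+\eta\|z'\|,\tag{4}$$
$$|\psi'-(\langle\lambda,v\rangle-N/2)t'|\le\eta\|z'\|.\tag{5}$$

*Proof*

For $N=0$ take all five mappings to be zero. Suppose that the assertion holds with $N-1$ in place of $N$, for all admissible operators and all tolerances. Put $\delta=\eta/4$ and $\omega=1/\delta$, and divide the coordinates of $\ell_p$ as in 2.2.

*Step 1: the weights.* Define
$$f_n(\xi)=\sum_\alpha\xi_\alpha\,u_\alpha(0)\,\sigma_n(u_\alpha).$$
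Then $\|f_n\|\le1$. Since $u_\alpha$ has finite support, $\sigma_n(u_\alpha)=0$ for large $n$. Thus $f_n\to0$ pointwise on $\ell_1$.

Let $g(\theta)=\frac12\operatorname{sgn}(\sin\theta)|\sin\theta|^r$. Let $g_+$ and $g_-$ be its positive and negative parts, and let $G$ be a periodic primitive of $g$. Define
$$\theta_n=\omega_n(f_n(\xi)+\delta t),\qquad\pi_n=\prod_{j<n}(1-|g(\theta_j)|),\qquad w_{n,\pm}=\pi_n\,g_\pm(\theta_n).$$
The function $\pi_n$ depends only on $\omega_1,\dots,\omega_{n-1}$. We can therefore choose the numbers $\omega_n\ge n$ successively so that
$$\frac{\sup|G|}{\omega_n}\big(1+\operatorname{Lip}(\pi_n\cos\omega t)\big)\le2^{-n}\delta.\tag{6}$$

We have $w_{n,+}w_{n,-}=0$ and $w_{n,+}+w_{n,-}=\pi_n-\pi_{n+1}$. So
$$W=\sum_\nu w_\nu=1-\lim_n\pi_n\le1.$$
If $W<1$ at some point, then $g(\theta_n)\to0$ there. Proposition 3 shows that along every Lipschitz path
$$Wt'=t'\quad\text{almost everywhere.}\tag{7}$$

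Since $r\ge p$, $r\ge q$ and $\pi_n\ge2^{1-n}$, the functions $w_\nu$, $w_\nu^{1/p}$ and $w_\nu^{1/q}$ are Lipschitz. Let $M_\nu\ge1$ be a common Lipschitz constant for these three.

*Step 2: the mappings.* Choose $\eta_\nu>0$ with $\sum_\nu2M_\nu\eta_\nu\le\delta$. Each $P_\nu T$ is an admissible operator into block $\nu$, which is a copy of $\ell_p$. Let $R_\nu,\varphi_\nu,\psi_\nu,v_\nu,\lambda_\nu$ be given by the induction hypothesis for $P_\nu T$, $N-1$ and $\eta_\nu$.

Write $e_0$ for the unit vector of the distinguished coordinate, in $\ell_p$ or in $\ell_q$, and put
$$R=\frac{\sin\omega t}{\omega}\,e_0+\sum_\nu w_\nu^{1/p}R_\nu,$$
$$v=(\cos\omega t)e_0+\sum_\nu w_\nu^{1/p}v_\nu,\qquad
\lambda=(\cos\omega t)e_0+\sum_\nu w_\nu^{1/q}\lambda_\nu,$$
$$\varphi=\Phi+\sum_\nu w_\nu^{1/q}\varphi_\nu,\qquad\text{where}\quad
\Phi=\cos\omega t\sum_n\frac{\pi_nG(\theta_n)}{\omega_n},$$
$$\psi=\frac{\sin2\omega t}{4\omega}+\sum_\nu w_\nu\psi_\nu.$$

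The series for $R,\varphi,\psi$ converge uniformly, and these mappings are bounded by $2\delta$. The blocks are disjoint, so $\|v\|^p$ and $\|\lambda\|^q$ are at most $1+(N-1)W\le N$. Also
$$\langle\lambda,v\rangle=\cos^2\omega t+\sum_\nu w_\nu\langle\lambda_\nu,v_\nu\rangle.\tag{8}$$

*Step 3: differentiation.* Fix a Lipschitz path and differentiate the series term by term; we justify this at the end. Write $O[c]$ for a quantity whose norm is at most $c\|z'\|$.

In each series indexed by $\nu$ there are two kinds of small terms: those in which a weight is differentiated, and the $\eta_\nu$-errors from the induction hypothesis. Together they are $O[\sum_\nu(M_\nu+1)\eta_\nu]$, hence $O[\delta]$. This gives at once
$$R'=vt'+O[\delta],$$
which proves (3). In the same way, using (8),
$$\psi'=\big(\cos^2\omega t-\tfrac12\big)t'+\sum_\nu w_\nu\Big(\langle\lambda_\nu,v_\nu\rangle-\frac{N-1}2\Big)t'+O[\delta]$$
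$$=\Big(\langle\lambda,v\rangle-\frac12-\frac{N-1}2W\Big)t'+O[\delta].$$
By (7), this proves (5).

Next, $\pi_ng(\theta_n)=w_{n,+}-w_{n,-}$. From (6) and $W\le1$ we obtain
$$\Phi'=\cos\omega t\sum_n(w_{n,+}-w_{n,-})f_n(\xi')+O[2\delta].$$
On the other hand,
$$\langle\lambda,T\xi'\rangle=\cos\omega t\sum_\alpha u_\alpha(0)\xi_\alpha'+\sum_\nu w_\nu^{1/q}\langle\lambda_\nu,P_\nu T\xi'\rangle.$$
Subtract, and use (4) for each $\varphi_\nu$. We find that $|\varphi'-\langle\lambda,T\xi'\rangle|$ is at most
$$\sum_\alpha|\xi_\alpha'|\Big\{|u_\alpha(0)|\Big|1-\sum_n(w_{n,+}-w_{n,-})\sigma_n(u_\alpha)\Big|+2r\sum_\nu w_\nu^{1/q}\|P_\nu u_\alpha\|\Big\}+3\delta\|z'\|.$$
By Proposition 4, the expression in braces is at most $2r\|u_\alpha\|$. This proves (4).

It remains to justify termwise differentiation. Apart from absolutely summable errors, the differentiated series for $R$ has terms $w_\nu^{1/p}v_\nu t'$. These have disjoint supports, and the $p$-th powers of their norms have sum at most $N|t'|^p$. The corresponding series for $\psi$ and $\Phi$ converge absolutely because $W\le1$. For the remaining series we have
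$$|\varphi_\nu'|\le(N^{1/q}+2r)\sum_\alpha\|P_\nu u_\alpha\|\,|\xi_\alpha'|+\eta_\nu\|z'\|,
\qquad\sum_\nu w_\nu^{1/q}\|P_\nu u_\alpha\|\le1.$$

Thus every differentiated series converges almost everywhere, and its partial sums are bounded by $C\|z'\|$ with $C$ independent of the path. Dominated convergence justifies the computation. Taking segments as paths shows that $R,\varphi,\psi$ are Lipschitz. $\square$

**Corollary**

Let $T$ be admissible and $0<\varepsilon\le1$. There is a mapping $F:Z\to\ell_p$, with $\sup\|F\|\le\varepsilon$ and $\operatorname{Lip}F\le\varepsilon$, which has the following property. If $z=(t,\xi):[0,1]\to Z$ is a Lipschitz path along which $T\xi-F(z)$ is constant, then
$$|t(1)-t(0)|\le\varepsilon\,(1+\operatorname{length}z).\tag{9}$$

*Proof*

Apply Proposition 5 with $N\ge1$ and $\eta=1/N$. Put $c=\varepsilon/(2N^{1/p})$ and $F=cR$. By (3), $\operatorname{Lip}R\le N^{1/p}+1$, so $F$ satisfies both bounds.

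Along a path as in the statement, $T\xi'=cR'$. Hence (3) gives
$$|\langle\lambda,T\xi'\rangle-c\langle\lambda,v\rangle t'|\le cN^{1/q}\eta\|z'\|\le\|z'\|.$$
Combining this with (4) and (5), we get
$$\Big|\varphi'-c\psi'-\frac{cN}2t'\Big|\le(2r+3)\|z'\|.$$
Integration yields
$$\frac{\varepsilon N^{1/q}}4\,|t(1)-t(0)|\le4+(2r+3)\operatorname{length}z.$$
So (9) holds as soon as $N^{1/q}\ge4(2r+3)/\varepsilon^2$. $\square$

## 3. THE MAIN RESULTS

We begin with the negative answer to the Basic Problem. It applies in particular to $X=\ell_1$ or $L_1[0,1]$ and $Y=\ell_2$.

**Theorem 1**

Suppose that $X$ and $Y$ are separable Banach spaces such that

(a) $X$ has a complemented subspace isomorphic to $\ell_1$;

(b) $Y$ has a complemented subspace isomorphic to $\ell_p$ for some $1<p<\infty$.

Then there is a continuous linear surjection $A:X\to Y$, with infinite dimensional kernel, such that for every $\varepsilon>0$ some mapping $H:X\to Y$ satisfies:

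(I) $H(0)=0$, $H$ is strongly F-differentiable at $0$, $DH(0)=A$, and $\operatorname{Lip}(H-A)\le\varepsilon$;

(II) every rectifiable path contained in a level set of $H$ is constant;

(III) there is $y\ne0$ in $Y$ such that, whatever $e\in Y$, the equation $H(\gamma(s))=e+sy$ has no Lipschitz solution on any non-degenerate interval.

For range spaces without the Radon–Nikodým property, a weaker conclusion has a much simpler proof.

**Theorem 2**

Suppose that $X$ has a complemented subspace isomorphic to $\ell_1$, and that $Y$ is separable and lacks the Radon–Nikodým property. Then $(X,Y)$ does not have the arc property.

The next theorem shows that the Lipschitz condition is exactly the point at which arcs fail.

**Theorem 3**

Let $X$ and $Y$ be arbitrary Banach spaces, $x$ a regular point of $H$, and $k\in\ker DH(x)$. Let $\mu:(0,1]\to(0,\infty)$ satisfy $\mu(h)/h\to\infty$ as $h\to0$. Then there is a feasible arc $\gamma:[0,s_0]\to\Omega$ with tangent $k$, where $s_0\le1$, such that
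$$\|\gamma(s_1)-\gamma(s_2)\|\le\mu(|s_1-s_2|)\qquad(s_1\ne s_2).$$

Finally we give conditions under which Lipschitz arcs do exist.

**Theorem 4**

Let $x$ be a regular point of $H$, and suppose that one of the following holds:

(a) all points of $\Omega$ near $x$ are regular, as happens if $H$ is continuously differentiable near $x$;

(b) $\ker DH(x)$ is complemented in $X$;

(c) $Y$ is a Hilbert space, and there is $D>0$ such that
$$\|h+d\|^2+\|h-d\|^2\le2\|h\|^2+2D\|d\|^2\quad\text{for all }h,d\in X.$$

Then every $k\in\ker DH(x)$ is the tangent of a Lipschitz feasible arc.

These results settle the following classical cases.

**Corollary**

(1) For $1\le p<\infty$, the pair $(L_p[0,1],\ell_2)$ has the arc property if and only if $p>1$.

(2) Let $Y$ be one of $c_0$, $C[0,1]$, $\ell_p$, $L_p[0,1]$, where $1\le p<\infty$. Then $(X,Y)$ has the arc property for every Banach space $X$ if and only if $Y=\ell_1$.

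## 4. PROOF OF THE MAIN RESULTS

**Proof of Theorem 1**

Since $\varepsilon$ is arbitrary, we may pass to an equivalent norm on $Y$. We thus assume that $\ell_p$ is an isometric subspace of $Y$ and is the range of a projection $Q$ of norm one. We also assume $\varepsilon\le1$. By (a), there is a linear surjection $P:X\to\ell_1$ with $\|P\|\le1$.

Choose a sequence $(y_\alpha)$ dense in the unit ball of $Y$, such that each $Qy_\alpha$ has finite support and infinitely many $y_\alpha$ are zero. The operator $A_0\xi=\sum\xi_\alpha y_\alpha$ maps $\ell_1$ onto $Y$. Put $A=A_0P$. This is a surjection with infinite dimensional kernel.

Divide the coordinates of $\ell_p$ into infinite sets $I_0,I_1,\dots$, and let $Q_j$ be $Q$ followed by restriction to $I_j$. The operators $T_j=Q_jA_0$ are admissible. For $j\ge1$ let $F_j$, with values in $\ell_p(I_j)$, be given by the Corollary in 2.3 for $T_j$ and
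$$\varepsilon_j=\frac{2^{-j}\varepsilon}{j+2}.$$

Choose functionals $t_j\in X^*$ of norm at most one which separate the points of $X$, each occurring infinitely often in the sequence. Define
$$\chi_j(x)=\min\big(1,\max(0,j\|x\|-1)\big),$$
$$H(x)=Ax-\sum_{j\ge1}\chi_j(x)\,F_j(t_j(x),Px).$$

The $j$-th term of the series is bounded by $\varepsilon_j$, has Lipschitz constant at most $(j+2)\varepsilon_j=2^{-j}\varepsilon$, and vanishes on $B(0,1/j)$. Consequently $\operatorname{Lip}(H-A)\le\varepsilon$, and on $B(0,1/n)$ the Lipschitz constant of $H-A$ is at most $2^{-n}\varepsilon$. This proves (I).

For (II) and (III), take a non-zero $y\in\ell_p(I_0)$. It is enough to show that a rectifiable path $\gamma$ is constant whenever $H\circ\gamma$ lies in a line parallel to $y$.

Suppose that such a path is not constant. After reparametrizing and passing to a sub-path, we may assume that $\gamma:[0,1]\to X$ is Lipschitz, avoids $0$, and has distinct end points. For all large $j$ we then have $\chi_j=1$ along $\gamma$. Applying $Q_j$ to $H\circ\gamma$, we see that
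$$T_jP\gamma-F_j(t_j(\gamma),P\gamma)$$
is constant. By (9),
$$|t_j(\gamma(1)-\gamma(0))|\le\varepsilon_j(1+2\operatorname{length}\gamma).$$
Each functional recurs infinitely often and $\varepsilon_j\to0$. So all the functionals vanish at $\gamma(1)-\gamma(0)$, which is a contradiction. $\square$

**Proof of Theorem 2**

A space without the Radon–Nikodým property contains a Lipschitz path which is nowhere differentiable [7, Theorem 5.21]. We may therefore take a Lipschitz mapping $g:\mathbb R\to Y$, with $g(0)=0$, which is differentiable at no point of $(0,1)$.

Take continuous linear surjections $P:X\to\ell_1$ and $A_0:\ell_1\to Y$, where $A_0$ annihilates the first unit vector $e_1$. Let $t(z)$ be the first coordinate of $Pz$, and put
$$H(z)=A_0Pz-t(z)\,g(t(z)).$$
The Lipschitz constant of $\tau\mapsto\tau g(\tau)$ on $[-\delta,\delta]$ is $O(\delta)$. So $0$ is regular and $DH(0)=A_0P$. Choose $k$ with $Pk=e_1$.

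Suppose that $\gamma$ is a Lipschitz feasible arc with tangent $k$, and put $\tau=t\circ\gamma$. Then $\tau(s)=s+o(s)$, and $P\gamma$ is differentiable almost everywhere. Hence there is $s$ at which $P\gamma$ is differentiable, $0<\tau(s)<1$ and $\tau'(s)\ne0$.

The identity $g\circ\tau=A_0P\gamma/\tau$ shows that $g\circ\tau$ is differentiable at $s$. By the intermediate value theorem, $\tau(s)+h=\tau(s+\sigma)$ for some $\sigma=h/\tau'(s)+o(h)$. Therefore $g$ is differentiable at $\tau(s)$, a contradiction. $\square$

**Proof of Theorem 3**

Take $\delta$ from Proposition 1 for $\varepsilon=1/3$, and put $L=\|k\|+2$.

We first construct a polygon with tangent $k$. By (1), there are $t_0>0$, a non-decreasing function $\eta:(0,t_0]\to(0,1/2)$ tending to zero at $0$, and points $x(t)\in\Omega$ such that
$$\|x(t)-x-tk\|\le t\eta(t).$$
We may assume that $4Lt_0\le\delta$. Put $t_{n+1}=t_n(1-\eta(t_n))$. Then $t_n\to0$, and
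$$\|x(t_n)-x(t_{n+1})\|\le L(t_n-t_{n+1})=o(t_{n+1}).\tag{10}$$

Let $\gamma_0(0)=x$ and $\gamma_0(t_n)=x(t_n)$, and let $\gamma_0$ be affine between consecutive $t_n$. It is $L$-Lipschitz, and $\gamma_0(s)=x+sk+o(s)$. We call the segments of a polygon its *links*.

Let $\delta_1,\delta_2,\dots$ be positive numbers, to be chosen below. We obtain $\gamma_{m+1}$ from $\gamma_m$ by replacing each non-degenerate link $[a,b]$ with the chain from Proposition 2, using
$$\rho\le\min(\delta_{m+1},\|a-b\|/2).$$
The chain is traversed at constant speed over the parameter interval of the link.

Link lengths are at least halved at each step. Hence all chains descending from $[a,b]$, and all balls used to construct them, lie in $B(b,2\|a-b\|)$. In particular, the construction stays in $B(x,\delta)$. Moreover,
$$\operatorname{Lip}\gamma_m\le L_m=2^mL.$$

The polygons converge uniformly to a path $\gamma$. On the parameter interval of any link $[a,b]$ of $\gamma_m$ we have $\|\gamma-\gamma_m\|\le3\|a-b\|$. Each value of $\gamma$ is a limit of vertices, so it belongs to $\Omega$. By (10), $\gamma$ has tangent $k$. For $m\ge1$,
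$$\|\gamma(s_1)-\gamma(s_2)\|\le L_m|s_1-s_2|+6\delta_m.\tag{11}$$

Now choose $h_m\downarrow0$, with $h_1\le\min(t_0,1)$, such that $\mu(h)\ge2L_mh$ for $0<h\le h_m$. Use $\delta_m=L_mh_{m+1}/6$ in the construction. If $h=|s_1-s_2|$ lies in $[h_{m+1},h_m]$, the right side of (11) is at most $2L_mh\le\mu(h)$. The restriction of $\gamma$ to $[0,h_1]$ is the required arc. $\square$

**Proof of Theorem 4**

(a) Repeat the preceding construction, with $\delta$ so small that all points of $\Omega\cap B(x,\delta)$ are regular. Put $\varepsilon_m=3^{-m-1}$. For $z$ in this set define
$$r_m(z)=\sup\{\tau\le1;\ \Omega\text{ is }\varepsilon_m\text{-flat in }B(z,\tau)\}.$$
This function is positive by Proposition 1, and it is $1$-Lipschitz.

When constructing $\gamma_{m+1}$, require also that $\rho\le r_{m+1}/3$. Then, for every link $[a,b]$ of $\gamma_{m+1}$, the set $\Omega$ is $\varepsilon_{m+1}$-flat in $B(b,\|a-b\|)$. We may thus use Proposition 2 with $\varepsilon_m$ at step $m$, and obtain
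$$\operatorname{Lip}\gamma\le L\prod_{m\ge0}(1+3\varepsilon_m)<\infty.$$

(b) Let $S$ be a continuous linear right inverse of $DH(x)$. For small $s$, the mapping
$$y\mapsto y-H(x+sk+Sy)+H(x)$$
is a uniform contraction of a fixed small ball about $0$. It is Lipschitz in $s$, and its value at $0$ is $o(s)$. Its fixed point $y(s)$ is therefore Lipschitz in $s$ and is $o(s)$. Take $\gamma(s)=x+sk+Sy(s)$.

(c) Write $A=DH(x)$ and
$$V(h)=\|h\|^2-4\kappa^2D\|Ah\|^2.$$
Use Proposition 1 with $\varepsilon\le1/3$ so small that $4\kappa^2D\varepsilon^2\le1/2$. For $a,b\in\Omega\cap B(x,\delta)$, part (a) of that proposition gives
$$\tfrac12\|b-a\|^2\le V(b-a)\le\|b-a\|^2.\tag{12}$$

Let $z=(a+b)/2$ and take $\hat z$ from part (b) of the proposition. Put $h=(b-a)/2$ and $d=\hat z-z$. We have $\|d\|\le2\kappa\|Ad\|$. The hypothesis on $X$ and the parallelogram law in $Y$ therefore yield
$$V(\hat z-a)+V(b-\hat z)=V(h+d)+V(h-d)\le2V(h)=\tfrac12V(b-a).\tag{13}$$

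Construct $\gamma_0$ as before, for the present $\delta$, and subdivide each of its links $[a,b]$ repeatedly in this way. Each new link is at most $2/3$ as long as its predecessor. The points therefore stay in $B(x,\delta)$, and the polygons converge to a path in $\Omega$ from $a$ to $b$.

By (12) and (13), the squared lengths of the $2^n$ links at stage $n$ have sum at most $2^{1-n}\|b-a\|^2$. By the Cauchy–Schwarz inequality their total length, and hence the length of the limit path, is at most $\sqrt2\|b-a\|$.

Replace each link of $\gamma_0$ with this path, traversed at constant speed. The result is $\sqrt2L$-Lipschitz, and it has tangent $k$ by (10). $\square$

**Proof of the Corollary**

(1) For $p=1$ apply Theorem 1. For $p\ge2$, condition (c) of Theorem 4 holds with $D=p-1$ [8].

For $1<p<2$, the adjoint of a surjection $L_p\to\ell_2$ embeds $\ell_2$ in $L_q$, where $q>2$. By the theorem of Kadec and Pełczyński [9], every subspace of this $L_q$ isomorphic to $\ell_2$ is complemented. The kernel of the surjection is therefore complemented, and Theorem 4(b) applies.

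(2) Every continuous linear surjection onto $\ell_1$ has a continuous linear right inverse, so Theorem 4(b) applies to $Y=\ell_1$. The spaces $\ell_p$ and $L_p$, $1<p<\infty$, satisfy condition (b) of Theorem 1. The spaces $c_0$, $C[0,1]$ and $L_1$ lack the Radon–Nikodým property, so Theorem 2 applies to them. $\square$

## 5. CONCLUDING REMARKS

Theorems 1 and 4(a) show that the result of [1] cannot be recovered from its continuously differentiable predecessor [2] by rewriting the constraint. No neighbourhood of $0$ in the feasible set of Theorem 1 is bi-Lipschitz equivalent to a relatively open part of a regular level set of a continuously differentiable mapping. Indeed, $0$ is not isolated in the former set, whereas a non-constant Lipschitz arc issues from every non-isolated point of the latter.

The closest earlier results known to us are positive ones. Lewis, Nicolae and Tian [10] construct nearly straight smooth paths in feasible regions of Euclidean spaces. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [11] lift Lipschitz curves through Lipschitz quotient mappings between finite dimensional spaces. For small $\varepsilon$ the mapping in Theorem 1 is a Lipschitz quotient, by Graves' theorem. Conclusion (III) thus shows that such lifting fails for arbitrarily small perturbations of a linear surjection onto Hilbert space.

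Without a complemented kernel, the nonlinear Bartle–Graves theorem [6, Chapter 5] supplies continuous solutions with a Lipschitz estimate at the reference point only. The regular value theorem of An and Neeb [12] assumes that a smooth parametrization of the level set is given. Neither decides whether rectifiable arcs exist.

Several ingredients of our proofs are borrowed. Theorem 4(b) is the classical implicit function theorem, and we claim no priority for 4(a), which is included for comparison. Inequality (13) is a dyadic form of the martingale type and cotype inequalities of Pisier [13]. Proposition 3 is a variant of the Cantor–Lebesgue argument. The superposition of small, rapid oscillations in Proposition 5 follows the method of laminates [14]. The special role of $\ell_1$ for sets which are null on all curves is familiar from the work of Lindenstrauss, Preiss and Tišer; see [15].

What is particular to the present construction is the use of the nonlinear quantities $\sigma_n(u_\alpha)$ as coefficients of linear functionals on $\ell_1$. Through (2), these functionals keep the constant in (4) independent of the number of layers. Because they tend to zero pointwise, (7) prevents any Lipschitz path from evading the layers.

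We have not characterized all pairs with the arc property. In particular, we do not know whether it can fail when $X$ is reflexive.
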